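# Sharp Consistency Conditions for Wavelet Density Estimation with Heteroscedastic and Unmatched Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study density deconvolution with independent errors whose laws are known but unequal. The data may come in batches, inside which the error laws cannot be matched to the observations. Three classes are considered: all densities, densities with an exponential moment on the left, and densities determined by their moments. For each class we give an explicit condition on the noise under which a wavelet estimator is mean $L^p$ consistent ($1\le p<\infty$) at every member lying in $L^p$. For regular severely ill-posed scale families, including normal and Cauchy noise, each condition is also necessary for the existence of any consistent estimator. For matched normal errors with standard deviations $(\ln(l+1))^\theta$, $\theta>0$, the three conditions read $\theta<1/2$, $\theta\le 3/2$ and $\theta<\infty$.

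**Key words:** Consistency, heteroscedastic deconvolution, logarithmic integral, moment problem, wavelet.

## 1. Introduction

The first question in deconvolution is whether the unknown density can be recovered at all. For identically distributed errors, Devroye [1] showed that it can, provided that their characteristic function is nonzero almost everywhere. When the errors have different sizes, the answer depends on how many accurate measurements are available.

Consider the model
$$Y_l=X_l+\varepsilon_l,\qquad l=1,\dots,n, \tag{1.1}$$
where all $X_l,\varepsilon_l$ are independent and the $X_l$ have a common unknown density $f_X$. The error densities $f_{\varepsilon_l}$ are known and may depend on $n$.

We also allow the link between an observation and its error law to be lost. Let $\mathcal B_n$ be a known partition of $\{1,\dots,n\}$ into *batches*. For each $B\in\mathcal B_n$ we observe only the unordered collection $\{Y_l\}_{l\in B}$. The usual heteroscedastic model is the *matched case*, in which every batch is a single point.

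Write $f^{\rm ft}(t)=\int f(x)e^{-itx}dx$. The symbols $\lesssim,\gtrsim,\sim$ denote bounds up to positive constants that do not depend on $n$, $l$ or the running variable. The noise is *severely ill-posed* if
$$|f^{\rm ft}_{\varepsilon_l}(t)|\gtrsim \exp\{-c_0|\sigma_lt|^\alpha\} \tag{1.2}$$
for some $c_0,\alpha>0$ and scales $\sigma_l>0$. We call it *regular* if $f_{\varepsilon_l}=h_{\sigma_l}$, where $h_\sigma(x)=h(x/\sigma)/\sigma$ and $h$ is a fixed positive, even, continuous density such that, for some $c_1>0$ and $\gamma\in(0,1]$,
$$e^{-c_0|t|^\alpha}\lesssim h^{\rm ft}(t)\lesssim e^{-c_1|t|^\alpha},\qquad (1+|y|)^{1+\gamma}h(y)\lesssim(1+|x|)^{1+\gamma}h(x)\quad(|x|\le|y|). \tag{1.3}$$

**Example 1.1.** Normal noise is regular with $\alpha=2$ and $\gamma=1$.

**Example 1.2.** Symmetric stable noise of index $\alpha<2$ is regular, since $h(x)\sim(1+|x|)^{-1-\alpha}$. Cauchy noise is the case $\alpha=1$.

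Rates in the matched model were obtained in [2]–[4]; see [5] for recent work on regression. Two results on consistency are closest to ours.

Zeng & Wang [6] proved mean $L^p$ consistency ($1\le p<\infty$) of a Meyer wavelet estimator in the matched case under (1.2). They assume that $xf_X(x)$ is bounded ($x^2f_X(x)$ if $p=1$). Their proof also uses $w_n:=\sum_l\exp\{-c_0\sigma_l^{2\alpha}\}\to\infty$, although their theorem does not display this.

Delaigle & Meister [2, Theorem 3.3] treated $L^2$ risk for matched symmetric stable errors with $\alpha\ge1$. They showed that divergence of $\sum_l\exp\{-(\sigma_lt)^\alpha\}$ for every $t>0$ is sufficient, and is necessary over large Sobolev balls. They also mention an estimator that needs no matching, but give no such criterion for unmatched data.

This paper shows how the exact condition changes with the tails of $f_X$ and with the batches. We use three classes of densities:

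- $\mathcal F_1$ consists of all densities.
- $\mathcal F_2$ consists of those with $\int e^{-sx}f(x)dx<\infty$ for some unknown $s>0$. It contains every density whose support is bounded below.
- $\mathcal F_3$ consists of those whose moments are all finite and are shared by no other law on $\mathbb R$.

The corresponding conditions on a sequence of nonincreasing functions $S_n:(0,\infty)\to[0,\infty)$ are as follows, where $\ln^+x=\ln\max(x,1)$:

- **(C1)** $S_n(t)\to\infty$ for every $t>0$.
- **(C2)** $\int_0^1\ln^+S_n(t)\,dt\to\infty$.
- **(C3)** $\sup_{0<t\le1}t^kS_n(t)\to\infty$ for every integer $k\ge1$.

For regular noise, put $\tau_l=\max(1,\sigma_l)$ and
$$S_n(t):=\sum_{B\in\mathcal B_n}\frac{\big(\sum_{l\in B}e^{-(\sigma_lt)^\alpha}\big)^2}{\sum_{l\in B}\tau_l^{-1}}. \tag{1.4}$$
We prove that, for such noise and $q=1,2,3$, consistent estimation on $\mathcal F_q\cap L^p$ is possible if and only if (1.4) satisfies (C$q$). The sufficiency half has a version for arbitrary noise. In particular, mean consistency under (1.2) is achieved with no tail assumption and with a weaker condition than $w_n\to\infty$.

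Several ideas come from earlier work. Analytic continuation was used to deconvolve compactly supported densities by Meister [7]. Moment matching is standard for Gaussian mixtures, particularly under strong noise [8], [9]. Unmatched variances have been studied for the estimation of a single mean; see [10] and its references.

## 2. Wavelet Estimator

We construct the estimator and then prove the lemmas needed for the converse. We allow $1\le p\le\infty$, with $L^\infty$ understood as $C_0(\mathbb R)$. A density is identified with the measure it defines.

Let $\varphi$ be Meyer's scaling function [11]. It is a real Schwartz function with $\|\varphi\|_2=1$ and $\sum_k\varphi(x-k)=\int\varphi=1$. Its Fourier transform equals $1$ on $[-a/2,a/2]$ and vanishes outside $(-a,a)$, where $a=4\pi/3$. Put
$$\varphi_{jk}(x)=2^{j/2}\varphi(2^jx-k),\qquad \alpha_{jk}(\nu)=\int\varphi_{jk}\,d\nu,\qquad T_jf=\sum_{|k|\le4^j}\alpha_{jk}(f)\varphi_{jk}.$$

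**Lemma 2.1.** If $f\in L^p$, then $\|T_jf-f\|_p\to0$ as $j\to\infty$.

**Proof.** We have $\sum_k|\varphi(x-k)\varphi(y-k)|\le F(x-y)$ with $F(x)=C(1+|x|)^{-2}$. Hence the $T_j$ are uniformly bounded on $L^p$, and we may assume that $f$ is continuous with compact support. The full sum $P_jf=\sum_k\alpha_{jk}(f)\varphi_{jk}$ satisfies
$$\|P_jf-f\|_p\le\int F(y)\,\|f(\cdot-2^{-j}y)-f\|_p\,dy\to0.$$
For large $j$ and $|k|>4^j$ we have $|\alpha_{jk}(f)|\lesssim2^{j/2}|k|^{-3}$. Since $\|\varphi_{jk}\|_p\lesssim2^{j/2}$, it follows that $\|P_jf-T_jf\|_p\lesssim8^{-j}$. □

For arbitrary error densities define
$$\Phi_B=\sum_{l\in B}f^{\rm ft}_{\varepsilon_l},\qquad Q_B=\sup_x\sum_{l\in B}P(x\le\varepsilon_l\le x+1),$$
$$I_n(t)=\sum_{B\in\mathcal B_n}\frac{|\Phi_B(t)|^2}{Q_B},\qquad J_n(t)=\inf_{|s|\le t}I_n(s). \tag{2.1}$$
For $j,k\in\mathbb Z$ with $J_n(2^ja)>0$, set
$$\hat\alpha_{jk}=\sum_B\sum_{l\in B}K_B(Y_l),\qquad K_B(y)=\frac1{2\pi}\int e^{ity}\,\varphi_{jk}^{\rm ft}(t)\,\frac{\Phi_B(t)}{Q_BI_n(t)}\,dt .$$
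This is a batch version of the weighting in [2]. It is real and depends only on the unordered batches.

**Lemma 2.2.** For every $f_X$, we have $E\hat\alpha_{jk}=\alpha_{jk}(f_X)$ and
$$\operatorname{Var}\hat\alpha_{jk}\le v_{nj}^2:=\frac{1+2^{j+1}a}{J_n(2^ja)}.$$

**Proof.** Since $\sum_{l\in B}Ee^{itY_l}=\overline{\Phi_B(t)}\,Ee^{itX_1}$, Fubini's theorem and Fourier inversion give $E\hat\alpha_{jk}=E\varphi_{jk}(X_1)$.

The sum of the laws of $Y_l$, $l\in B$, gives mass at most $Q_B$ to every unit interval. On such an interval, $\sup K_B^2\le\int(K_B^2+2|K_BK_B'|)$. Plancherel's formula gives $\|K_B'\|_2\le2^ja\|K_B\|_2$. Therefore
$$\operatorname{Var}\hat\alpha_{jk}\le(1+2^{j+1}a)\sum_BQ_B\|K_B\|_2^2=\frac{1+2^{j+1}a}{2\pi}\int\frac{|\varphi^{\rm ft}_{jk}|^2}{I_n}\le v_{nj}^2.\qquad\square$$

Under (C2) or (C3), it may happen that only very coarse levels $j<0$ are estimated accurately. We recover the fine coefficients by optimizing over a confidence set, in the spirit of Stark's strict bounds [12].

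Fix $q\in\{1,2,3\}$. Let $\lambda_n$ be the largest integer $\lambda\in[1,n]$ with the following property, or $\lambda_n=1$ if there is none:

- for $q=1$: $J_n(\lambda)\ge\lambda^3$;
- for $q=2$: $\int_0^1\ln^+J_n\ge e^{\lambda^2}$;
- for $q=3$: $t^\lambda J_n(t)\ge1$ for some $t\in(0,1/\lambda]$.

For $q=1,3$, let $\mathcal P_n$ be the set of all probability measures on $\mathbb R$. For $q=2$, let it consist of those with $\int e^{-x/\lambda_n}d\nu\le2$. Put
$$\Delta_{jk}=\lambda_n2^{|j|}(1+|k|)v_{nj},\qquad \Gamma_n=\{(j,k)\in\mathbb Z^2:\Delta_{jk}\le2^{j/2}\|\varphi\|_\infty\},$$
where $v_{nj}=\infty$ if $J_n(2^ja)=0$. The set $\Gamma_n$ is finite because $v_{nj}^2\ge1/I_n(0)$. The confidence set is
$$\mathcal C_n=\{\nu\in\mathcal P_n:\ |\alpha_{jk}(\nu)-\hat\alpha_{jk}|<\Delta_{jk}\text{ for all }(j,k)\in\Gamma_n\}.$$

Let $\alpha^+_{jk}$ and $\alpha^-_{jk}$ be the supremum and infimum of $\alpha_{jk}(\nu)$ over $\mathcal C_n$. They are semicontinuous, hence measurable, functions of the data. Let $\hat\jmath$ be the largest $j\ge1$ such that
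$$2^j\le\ln\lambda_n\qquad\text{and}\qquad\sum_{|k|\le4^j}(\alpha^+_{jk}-\alpha^-_{jk})\le2^{-j}.$$
Our estimator is
$$\hat f_n=\sum_{|k|\le4^{\hat\jmath}}\alpha^+_{\hat\jmath k}\,\varphi_{\hat\jmath k}, \tag{2.2}$$
with $\hat f_n=0$ if $\mathcal C_n$ is empty or no level qualifies. It does not depend on $p$.

**Lemma 2.3.** Suppose that $J_n$ satisfies (C$q$) and $f\in\mathcal F_q$. Then $\lambda_n\to\infty$, and $f\in\mathcal P_n$ for large $n$. Moreover, if $\nu_n\in\mathcal P_n$ and
$$|\alpha_{jk}(\nu_n-f)|\le2\Delta_{jk}\quad\text{for all }j,k\in\mathbb Z, \tag{2.3}$$
then $\nu_n\to f$ weakly.

**Proof.** That $\lambda_n\to\infty$ is clear for $q=1,2$. For $q=3$ and fixed $\lambda$, eventually $t^\lambda J_n(t)\ge\lambda^\lambda$ at some $t\le1$, and then $t/\lambda$ has the required property. For $q=2$, dominated convergence gives $\int e^{-x/\lambda_n}f(x)dx\to1$, so $f\in\mathcal P_n$ eventually.

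Let $u$ be a Schwartz function with $\operatorname{supp}u^{\rm ft}\subseteq[-1,1]$. Given $t>0$, write $t=2^js$ with $j\in\mathbb Z$ and $s\in(1/2,1]$. Poisson's summation formula and the properties of $\varphi^{\rm ft}$ give
$$u(tx)=2^{-j/2}\sum_ku(sk)\varphi_{jk}(x).$$
The sum $\sum_k(1+|k|)|u(sk)|$ is bounded in $s$, and $2^ja<9t$. Thus (2.3) implies
$$\Big|\int u(tx)\,d(\nu_n-f)(x)\Big|\le C_u\,\lambda_n\,(t+t^{-1})^2\,J_n(9t)^{-1/2}. \tag{2.4}$$

*Case $q=1$.* For fixed $t$ the right side is $O(\lambda_n^{-1/2})$. The functions $u(t\,\cdot)$ are dense in $C_0(\mathbb R)$, so $\nu_n\to f$ vaguely. Since $f$ has mass one, the convergence is weak.

*Case $q=2$.* Take $\beta\in C_c^\infty(0,1)$ with $\|\beta\|_1\le1/6$, and put
$$u(z)=\int e^{isz}\beta(s)ds,\qquad G_n(z)=\int u(zx)\,d(\nu_n-f)(x).$$
In the strip $0\le\operatorname{Im}z\le1/\lambda_n$, a direct bound and an integration by parts give
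$$|u(zx)|\le(1+e^{-x/\lambda_n})\min\{1/6,\ \|\beta'\|_1/|zx|\}. \tag{2.5}$$
For large $n$, therefore, $G_n$ is continuous on the strip, analytic inside it, and bounded by $1$.

Fix a real $t\ne0$ and let $z_n=t+i/(2\lambda_n)$. The nonpositive subharmonic function $\ln|G_n|$ is bounded by its Poisson integral over the lower edge of the strip (see [13]):
$$\ln|G_n(z_n)|\le\int_{\mathbb R}\frac{\lambda_n\ln|G_n(s)|}{2\cosh(\pi\lambda_n(s-t))}\,ds.$$
For $0<s<1/9$, (2.4) and $|G_n|\le1$ give $\ln|G_n(s)|\le\ln(C\lambda_ns^{-2})-\frac12\ln^+J_n(9s)$. Keeping only this interval, we obtain
$$\ln|G_n(z_n)|\le\tfrac12e^{-\pi(|t|+1)\lambda_n}\big(C'+\ln\lambda_n-e^{\lambda_n^2}/18\big)\longrightarrow-\infty .$$

By (2.5), the region $|x|>R$ contributes $O(1/R)$ to both $G_n(z_n)$ and $G_n(t)$, uniformly in $n$. On $|x|\le R$ we have $u(z_nx)\to u(tx)$ uniformly. Hence $G_n(t)\to0$. Every vague limit point $\nu$ of $\nu_n$ thus satisfies $\int\beta(s)(\nu-f)^{\rm ft}(-st)\,ds=0$ for all such $\beta$ and $t$. This forces $\nu=f$.

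*Case $q=3$.* For large $n$, choose $t_n\le1/\lambda_n$ with $J_n(t_n)\ge t_n^{-\lambda_n}$. Let $\kappa=|\beta^{\rm ft}|^2$, where $\beta\in C_c^\infty(0,1)$ is a density, so that $0\le\kappa\le\kappa(0)=1$. For each integer $k\ge0$, (2.4) with $u(x)=x^k\kappa(x)$ and $t=t_n/9$ gives
$$\Big|\int x^k\kappa(t_nx/9)\,d(\nu_n-f)\Big|\le C_k\,t_n^{\lambda_n/2-k-3}\to0 .$$
Put $d\nu_n'=\kappa(t_nx/9)\,d\nu_n$. By dominated convergence, every moment of $\nu_n'$, including its mass, tends to that of $f$. Convergence of all moments to those of a moment-determinate law implies weak convergence [14, Theorem 30.2], so $\nu_n'\to f$ weakly. Finally, $\nu_n-\nu_n'$ is a nonnegative measure whose mass tends to zero. □

For the converse we use the Hellinger distance $H$, defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It dominates total variation and does not increase under transformations of the data. Its square is at most the $\chi^2$ divergence and is subadditive over independent components.

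The next lemma uses the "privacy blanket" decomposition of Balle et al. [15] and Feldman et al. [16]. A related mutual information estimate appears in [17].

**Lemma 2.4.** Let $\mu$ be a positive density and let $Z_0,Z_1,\dots,Z_L$ be independent. Suppose that the density of $Z_k$ is at least $u_k\mu$ for $k\ge1$, where $u_k\ge0$. If the density $p_0\ge\mu/2$ of $Z_0$ is replaced by a density $p_1$, the two laws of the unordered collection satisfy
$$H^2\le\frac{4}{1+\sum_ku_k}\int\frac{(p_1-p_0)^2}{\mu}.$$

**Proof.** Generate $Z_k$ from $\mu$ with probability $u_k$, and from a residual density otherwise. Reveal these choices and the residual variables. Let $N$ be the number of variables drawn from $\mu$, and list them together with $Z_0$ in uniformly random order.

Conditionally on what was revealed, the list has density $(N+1)^{-1}\sum_kp_e(z_k)/\mu(z_k)$ with respect to $\mu^{\otimes(N+1)}$, where $e=0$ or $1$. For $e=0$ this is at least $1/2$. Since $\int(p_1-p_0)=0$, the conditional $\chi^2$ divergence is at most $2(N+1)^{-1}\int(p_1-p_0)^2/\mu$. With $u=\sum_ku_k$, it remains to note that
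$$E\frac1{N+1}=\int_0^1Es^N\,ds\le\int_0^1e^{-(1-s)u}ds\le\frac2{1+u}.\qquad\square$$

Now let the noise be regular, let $S_n$ be given by (1.4), and let $P_{n,f}$ be the law of the data when $f_X=f$. Fix an integer $m\ge3+2/\gamma$ and a number $\delta\in(0,1]$ with $m(2\delta)^\alpha\le c_1/2$. Fix also a smooth density $b$ that is positive exactly on $(0,2)$.

**Lemma 2.5.** Let $f_0$ be a mixture of the densities $b(\cdot-k)$, $k\in\mathbb Z$, and let $M,T\ge1$. Write $\bar t=\min(|t|,T)$. Suppose that a real function $g$ satisfies
$$|g(x)|\le M\min\{f_0(x),(1+|x|)^{-2}\},\qquad |g^{\rm ft}(t)|\le\frac M{1+t^2}\Big(\frac{\bar t}{1+S_n(\delta\bar t)}\Big)^{2m}\quad(t\neq0). \tag{2.6}$$
If $\eta>0$ and both $f$ and $f+\eta g$ are densities bounded below by $f_0/2$, then
$$H(P_{n,f},P_{n,f+\eta g})\le C\eta,$$
where $C$ depends only on $M$, $T$ and the fixed objects $h,b,m,\delta$.

**Proof.** Define the nonincreasing function
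$$\rho(\tau)=\sup_{0<t\le T}\frac{t\,e^{-(2\delta\tau t)^\alpha}}{1+S_n(\delta t)}\in(0,T].$$

*Step 1: one observation.* Let $\sigma>0$, $\tau=\max(1,\sigma)$ and $y=\rho(\tau)/\tau$. We have $e^{-c_1|\sigma t|^\alpha}\le e^{c_1T^\alpha}e^{-c_1(\tau\bar t)^\alpha}$. Fourier inversion, (1.3) and (2.6) therefore give
$$\|g*h_\sigma\|_\infty\lesssim\sup_{0<t\le T}\Big(\frac t{1+S_n(\delta t)}\Big)^{2m}e^{-c_1(\tau t)^\alpha}\le\rho(\tau)^m\sup_{t>0}t^me^{-c_1(\tau t)^\alpha/2}\lesssim y^m.$$
The tail bounds on $g$ and $h$ give $\int_{|x|>R}|g*h_\sigma|\lesssim(\tau/R)^\gamma$ for all $R>0$. Take $R=\tau y^{-2/\gamma}$. Since $\tau\le T/y$ and $y\le T$,
$$\|g*h_\sigma\|_1\lesssim\tau y^{m-2/\gamma}+y^2\lesssim y^2.$$
Put $\mu_l=f_0*h_{\sigma_l}$ and $\rho_l=\rho(\tau_l)$. As $|g*h_{\sigma_l}|\le M\mu_l$, we get
$$\int\frac{(\eta g*h_{\sigma_l})^2}{\mu_l}\lesssim\Big(\frac{\eta\rho_l}{\tau_l}\Big)^2. \tag{2.7}$$

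*Step 2: comparison of scales.* We claim that
$$\mu_k\gtrsim(\tau_l/\tau_k)\,\mu_l\qquad\text{whenever }\sigma_k\ge\tau_l. \tag{2.8}$$
For $\sigma_l\ge1$ this follows from $h(x/\sigma_l)\lesssim h(x/\sigma_k)$. For $\sigma_l<1$ it then suffices to prove $b*h_\sigma\lesssim b*h$ uniformly in $\sigma<1$. On $|x|>1$, (1.3) gives $h_\sigma(x)\lesssim\sigma^\gamma h(x)$. The remaining part $b*(h_\sigma1_{[-1,1]})$ is at most $\|b\|_\infty$ and is supported in $[-1,3]$, where $b*h$ has a positive minimum. This proves (2.8).

*Step 3: one batch.* Number the members of $B$ by $1,2,\dots$ in nondecreasing order of scale, and put $D_l=\sum_{k\ge l}\tau_k^{-1}$. Change the densities of the $X_l$ from $f$ to $f+\eta g$ successively. At every stage, each $Y_k$ has density at least $\mu_k/2$.

If $\sigma_l\ge1$, then Lemma 2.4, (2.7) and (2.8) show that changing $X_l$ moves the law of the batch by a Hellinger distance of at most
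$$\frac{C\eta\rho_l\tau_l^{-1}}{\sqrt{\tau_lD_l}}\le C\eta\,\tau_l^{-1}\rho_lD_l^{-1/2}.$$
Here $\rho_l$ is nonincreasing and $D_l^{-1/2}$ is increasing. Also $\sum_l\tau_l^{-1}D_l^{-1/2}\le2\sum_l(\sqrt{D_l}-\sqrt{D_{l+1}})=2\sqrt{D_1}$. Chebyshev's sum inequality with weights $\tau_l^{-1}\le1$ yields
$$\sum_l\tau_l^{-1}\rho_lD_l^{-1/2}\le2D_1^{-1/2}\sum_l\rho_l .$$

Suppose that $N$ members have $\sigma_l<1$. If $N\le D_1/2$, the other members have total weight at least $D_1/2$. By Lemma 2.4 and (2.8), each of these $N$ changes then costs at most $C\eta\rho(1)D_1^{-1/2}$. If $N>D_1/2$, make the $N$ changes together. By subadditivity and (2.7), the cost is at most $C\eta\rho(1)\sqrt N\lesssim\eta N\rho(1)D_1^{-1/2}$. In both cases the triangle inequality bounds the distance for the whole batch by
$$H_B\lesssim\eta\sum_{l\in B}\rho_l\Big/\Big(\sum_{l\in B}\tau_l^{-1}\Big)^{1/2}.$$

*Step 4: all batches.* Put $t_j=2^{-j}T$. Splitting $(0,T]$ into the intervals $(t_j/2,t_j]$ gives
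$$\rho_l\le\sum_{j\ge0}\frac{t_j\,e^{-(\sigma_l\delta t_j)^\alpha}}{1+S_n(\delta t_j)}.$$
By subadditivity, Minkowski's inequality and (1.4),
$$H\le\Big(\sum_BH_B^2\Big)^{1/2}\lesssim\eta\sum_{j\ge0}\frac{t_j\sqrt{S_n(\delta t_j)}}{1+S_n(\delta t_j)}\le\eta T.\qquad\square$$

## 3. Main Result

The first theorem gives sufficient conditions and places no restriction on the shape of the noise.

**Theorem 3.1.** Consider (1.1) with arbitrary known error densities and batches. Let $q\in\{1,2,3\}$ and suppose that $J_n$ in (2.1) satisfies (C$q$). Then the estimator (2.2) satisfies
$$\lim_{n\to\infty}E\|\hat f_n-f_X\|_p^r=0$$
for all $1\le p\le\infty$, $r>0$ and $f_X\in\mathcal F_q\cap L^p$.

**Proof.** Let $A_n$ be the event that $|\hat\alpha_{jk}-\alpha_{jk}(f_X)|<\Delta_{jk}$ for all $(j,k)\in\Gamma_n$. By Lemma 2.2 and Chebyshev's inequality,
$$P(A_n^c)\le\lambda_n^{-2}\sum_{j,k}4^{-|j|}(1+|k|)^{-2}\le4\lambda_n^{-2}.$$
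For large $n$, on $A_n$ we have $f_X\in\mathcal C_n$, and every member of $\mathcal C_n$ satisfies (2.3) with $f=f_X$. For $(j,k)\notin\Gamma_n$ that inequality holds automatically.

By Lemma 2.3, for fixed $(j,k)$ the supremum of $|\alpha_{jk}(\nu-f_X)|$ over all $\nu\in\mathcal P_n$ satisfying (2.3) tends to zero. This supremum is nonrandom. Hence, for each $j_0$ and all large $n$, we have $\hat\jmath\ge j_0$ throughout $A_n$. On $A_n$, the true coefficients lie in $[\alpha^-_{jk},\alpha^+_{jk}]$, so
$$\|\hat f_n-f_X\|_p\le C2^{-j_0/2}+\sup_{j\ge j_0}\|T_jf_X-f_X\|_p .$$
By Lemma 2.1, the right side tends to zero as $j_0\to\infty$.

We always have $\|\hat f_n\|_p\lesssim(\ln\lambda_n)^3$. Thus $A_n^c$ contributes $O(\lambda_n^{-2}(\ln\lambda_n)^{3r})$ to the risk, which tends to zero. □

We shall use the following comparison rule for nonincreasing functions:
$$\text{if } S_n'(t)\gtrsim\min(t,1)\,S_n(Ct)\ \text{ and $S_n$ satisfies (C$q$), then so does $S_n'$.} \tag{3.1}$$
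To check it, assume $C\ge1$, restrict $t$ to $(0,1/C]$ in (C2) and (C3), and use the integrability of $\ln t$ at zero.

**Theorem 3.2.** Let the noise be regular, with arbitrary scales and batches. For $q\in\{1,2,3\}$ and $1\le p\le\infty$, the following are equivalent.

(a) The sequence (1.4) satisfies (C$q$).

(b) The estimator (2.2) satisfies $E\|\hat f_n-f_X\|_p\to0$ for every $f_X\in\mathcal F_q\cap L^p$.

(c) Some estimator $\tilde f_n$ satisfies $\|\tilde f_n-f_X\|_p\to0$ in probability for every $f_X\in\mathcal F_q\cap L^p$.

If (a) fails, no estimator is consistent in probability even at all densities $f\in C_0(\mathbb R)$ of the following kind:

- for $q=1$: $f(x)\lesssim e^{-W(|x|)}$, where $W\ge0$ is any given nondecreasing function with $\int_1^\infty W(x)x^{-2}dx<\infty$;
- for $q=2$: $f$ is supported in $[0,\infty)$ and $x^2f(x)$ is bounded;
- for $q=3$: $f$ is supported in $[0,2]$.

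**Proof.** By (1.3), $\Phi_B(t)\gtrsim\sum_{l\in B}e^{-c_0|\sigma_lt|^\alpha}$. Since $h$ is bounded, $Q_B\lesssim\sum_{l\in B}\tau_l^{-1}$. Thus $J_n(t)\gtrsim S_n(c_0^{1/\alpha}t)$, and (a) implies (b) by (3.1) and Theorem 3.1. Clearly (b) implies (c). It remains to prove the last assertion, which shows that (c) implies (a).

Suppose that (C$q$) fails, and restrict $n$ to a subsequence along which the relevant quantity is bounded. We construct $f_0$ and continuous functions $g_n$ that satisfy (2.6) with fixed $M,T$. Along a further subsequence they will converge to some $g\ne0$ in the norm $\|u\|_*=\inf\{c:|u|\le cf_0\}$. Note that (2.6) implies $\int g_n=0$.

*Construction for $q=1$.* Choose $T\ge1$ so that $S_n(\delta T)$ is bounded. Following Ingham [18], put
$$N_j=\lceil W(2^{j+1}+4)\rceil+2j+2,\qquad\psi(x)=\prod_{j\ge0}\Big(\frac{\sin(e2^{-j}x)}{e2^{-j}x}\Big)^{N_j}.$$
The assumption on $W$ gives $L:=e\sum_j2^{-j}N_j<\infty$. So $\psi$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $L$. For $2^j\le|x|<2^{j+1}$ we have $|\psi(x)|\le e^{-N_j}$. Hence
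$$|\psi(x)|\lesssim(1+|x|)^{-2}e^{-W(|x|+4)}.$$
Take $g_n(x)=g(x)=\psi(x)\cos((L+T)x)$. Then $g^{\rm ft}$ is bounded and supported in $T\le|t|\le T+2L$. In $f_0$, give $b(\cdot-k)$ a weight proportional to $(1+|k|)^{-2}e^{-W(|k|+2)}$. Then $|g(x)|\lesssim f_0(x)\lesssim e^{-W(|x|)}$, and (2.6) holds.

*Construction for $q=2$.* Take $T=1$ and $\omega_n(t)=2m\ln(1+S_n(\delta t))$. These functions are nonincreasing, and $\int_0^1\omega_n$ is bounded. Put $a_{nj}=2^{1-j}\omega_n(2^{-j-1})$, so that $\sum_{j\ge0}a_{nj}\le8\int_0^1\omega_n\lesssim1$. For $\operatorname{Re}z\ge0$, $z\ne0$, define
$$\Psi_n(z)=\sum_{j\ge0}\frac{a_{nj}}{z+2^{-j}},\qquad F_n(z)=e^{-z}\Big(\frac z{(1+z)^2}\Big)^{2m}e^{-\Psi_n(z)},$$
and set $F_n(0)=0$. Every term of $\Psi_n$ has nonnegative real part. For $2^{-j-1}<|t|\le2^{-j}$, the $j$th term gives
$$\operatorname{Re}\Psi_n(it)\ge2^{j-1}a_{nj}\ge\omega_n(|t|).$$
Define the real function $g_n$ by $g_n^{\rm ft}(t)=F_n(it)$. The last inequality and the boundedness of $\omega_n(1)$ give the second part of (2.6).

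Since $|z+2^{-j}|\ge|z|$, we have $|\Psi_n^{(k)}(z)|\lesssim|z|^{-k-1}$ for $k\le3$. The derivatives of $F_n(it)$ of order at most three are therefore $O(|t|^{2m-6})$ near zero and $O(|t|^{-2m})$ at infinity, uniformly in $n$. As $2m\ge10$, Fourier inversion gives
$$|g_n(x)|\lesssim(1+|x|)^{-3},\qquad\|g_n'\|_\infty\lesssim1 .$$
The function $e^zF_n(z)$ is analytic in the right half-plane and bounded there by $|1+z|^{-2m}$. By the Paley–Wiener theorem it is the Laplace transform of a function in $L^2(0,\infty)$. Hence $g_n$ vanishes on $(-\infty,1]$, and
$$\int e^{-x}g_n(x)dx=F_n(1)\gtrsim1. \tag{3.2}$$
Let $f_0$ be proportional to $\sum_{k\ge0}(1+k)^{-2}b(\cdot-k)$. Then $f_0(x)\sim x^{-2}$ on $[1,\infty)$, so the first part of (2.6) holds. By the Arzelà–Ascoli theorem and the cubic decay, a subsequence of $g_n$ converges in $\|\cdot\|_*$. Its limit $g$ is nonzero by (3.2).

*Construction for $q=3$.* Here $S_n(t)\lesssim t^{-k}$ on $(0,1]$ for some $k$. Take $T=1$ and $f_0=b$. Let $g_n=g$ be the derivative of order $2m(k+1)$ of a nonzero real smooth function supported in $[1/2,3/2]$. Then $|g^{\rm ft}(t)|\lesssim\bar t^{\,2m(k+1)}/(1+t^2)$, and (2.6) follows.

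*Nonexistence of a consistent estimator.* Because $g_n$ may vary with $n$, we use a randomization to pass to fixed densities. Choose $n_1<n_2<\cdots$ with $\|g_{n_j}-g\|_*\le4^{-j}$. Let $\zeta_j$ be independent and uniform on $[-2^j,2^j]$, and put
$$U=\sum_{j\ge1}\zeta_j(g_{n_j}-g),\qquad\text{so that }\|U\|_*\le1.$$
Fix $0<\eta\le1/(2M+2)$ so small that $C\eta\le1/2$ in Lemma 2.5, and set $f_U=f_0+\eta U$. The functions $f_U$, $f_U+\eta g$ and $f_U+\eta g_{n_j}$ are continuous densities between $f_0/2$ and $2f_0$. They are therefore of the kind listed in the theorem.

Suppose that $\tilde f_n$ is consistent at all densities of that kind, and put
$$e_n(f)=P_{n,f}\big(\|\tilde f_n-f\|_p\ge\eta\|g\|_p/3\big).$$
By dominated convergence, $Ee_n(f_U)\to0$ and $Ee_n(f_U+\eta g)\to0$, where the expectation is over $U$. Replacing $f_U+\eta g$ by $f_U+\eta g_{n_j}$ amounts to shifting $\zeta_j$ by one, which changes its law by $2^{-j-1}$ in total variation. Hence $Ee_{n_j}(f_U+\eta g_{n_j})\to0$ as well.

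For large $j$, however, $\|g_{n_j}\|_p>2\|g\|_p/3$. The events on which $\tilde f_{n_j}$ is accurate for $f_U$ and for $f_U+\eta g_{n_j}$ are then disjoint. Lemma 2.5 gives
$$e_{n_j}(f_U)+e_{n_j}(f_U+\eta g_{n_j})\ge1-C\eta\ge1/2$$
for every value of $U$. This is a contradiction. □

We now return to the setting of [6].

**Corollary 3.1.** In the matched case, put $\tilde S_n(t)=\sum_{l=1}^ne^{-(\sigma_lt)^\alpha}$. Under (1.2) alone, condition (C$q$) for $\tilde S_n$ implies the conclusion of Theorem 3.1, and $w_n\to\infty$ implies (C1). For regular noise, (C$q$) for $\tilde S_n$ is also necessary for consistent estimation on $\mathcal F_q\cap L^p$. If $\sigma_1\le\sigma_2\le\cdots$ does not depend on $n$, the conditions take the following forms.

| Class | Equivalent form of (C$q$) |
|---|---|
| $\mathcal F_1$ | $\liminf_l\ \sigma_l^\alpha/\ln l=0$ |
| $\mathcal F_2$ | $\sum_l(\ln l)^{1/\alpha}/(l\sigma_l)=\infty$ |
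| $\mathcal F_3$ | $\liminf_l\ \ln\tau_l/\ln l=0$ |

**Proof.** Since $Q_B\le1$, (1.2) gives $J_n(t)\gtrsim\tilde S_n((2c_0)^{1/\alpha}t)$. The function (1.4) satisfies
$$\tilde S_n(2^{1/\alpha}t)\le S_n(t)\lesssim(1+t^{-1})\tilde S_n(t).$$
Sufficiency and necessity follow from (3.1) and the two theorems. The inequality $(\sigma t)^\alpha\le c_0\sigma^{2\alpha}+t^{2\alpha}/(4c_0)$ gives $\tilde S_n(t)\ge e^{-t^{2\alpha}/(4c_0)}w_n$.

For the table, let $S$ be the increasing limit of $\tilde S_n$. Then $S(t)\ge le^{-(\sigma_lt)^\alpha}$ for every $l$. Taking $t$ fixed, or $t=1/\tau_l$, shows that the first and third entries imply (C1) and (C3). If the first entry fails, $S(t)$ is finite for large $t$. If the third fails, then $\sup_{t\le1}t^kS(t)\lesssim\sum_l\tau_l^{-k}<\infty$ for large $k$.

For the second entry, put $l_j=2^{2^j}$ and $t_j=2^{j/\alpha}/\sigma_{l_j}$ for $j\ge0$. If $t\le4^{-1/\alpha}t_j$, then $\ln S(t)\ge2^j/4$. The block $l_j\le l<l_{j+1}$ always contributes at most $l_{j+1}$ to $S(t)$, and at most $(2/e)^{2^{j+1}}$ when $t\ge2^{1/\alpha}t_j$. Therefore
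$$\sum_j2^j\,1\{t\le4^{-1/\alpha}t_j\}\lesssim\ln^+S(t)\lesssim1+\sum_j2^j\,1\{t<2^{1/\alpha}t_j\}.$$
By monotone convergence, (C2) is equivalent to $\sum_j2^jt_j=\infty$. The sum of $(\ln l)^{1/\alpha}/l$ over the $j$th block is of order $2^{j(1+1/\alpha)}$. Since $\sigma_l$ is monotone, this gives the stated series. □

**Remark 3.1.** Take matched normal errors with $\sigma_l=(\ln(l+1))^\theta$, $\theta>0$. The requirement $w_n\to\infty$ of [6] means $\theta\le1/4$, and the criterion of [2] means $\theta<1/2$. Corollary 3.1 shows that the densities in $L^p$ of nonnegative variables can all be recovered exactly when $\theta\le3/2$. Moment-determinate densities in $L^p$ can be recovered for every $\theta$.

**Remark 3.2.** The tail assumption of [6] does not lower the threshold for regular noise: take $W(x)=2\ln(1+x)$ in Theorem 3.2. Even $W(x)=x/\ln^2(e^2+x)$ leaves (C1) necessary. In contrast, if $f(x)\lesssim\exp\{-|x|/\ln(e+|x|)\}$, its absolute moments of order $k\ge2$ are at most $(Ck\ln k)^k$. Then $f\in\mathcal F_3$ by Carleman's criterion [13], and (C3) suffices.

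**Remark 3.3.** Suppose that $N_n\le n/2$ regular errors have scale $1$ and the others have scale $n^\theta$, with $0<\theta<1$. In the matched case, $N_n\to\infty$ suffices. With a single batch,
$$S_n(t)\ge\frac{e^{-2t^\alpha}N_n^2}{N_n+n^{1-\theta}},\qquad\sup_{t\le1}t^kS_n(t)\lesssim\frac{N_n^2+n^{2-k\theta}}{n^{1-\theta}}.$$
Thus, for each of the three classes, consistency is possible exactly when $N_n/n^{(1-\theta)/2}\to\infty$.

## 4. Conclusion

For independent errors with known laws and any grouping into unmatched batches, the estimator (2.2) is mean $L^p$ consistent on $\mathcal F_q\cap L^p$ whenever $J_n$ satisfies (C$q$). This removes the tail assumption of [6] and weakens its condition on the scales.

For regular severely ill-posed noise, the single function (1.4) decides whether any consistent estimator exists on each of the three classes. The matched case with $q=1$, $p=2$ and stable noise of index at least one corresponds to the criterion of [2]. We claim neither rates of convergence nor necessity for noise that is not regular.
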